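# Optimal Approximation Schemes for Supervised Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised matrix factorization (SMF) fits a rank-$r$ factorization of a data matrix together with a logistic classifier for $\kappa+1$ classes. Lee, Lyu, and Yao showed that its global optimum can be found when a lifted objective has condition number below 3 and a low-rank stationary point. For the unconstrained problem, the second assumption forces the data to have rank at most $r$. We determine the cost of global optimization on arbitrary data. We give a deterministic algorithm that comes within a factor $1+\varepsilon$ of the global optimum, without increasing the rank, in time $\exp(\tilde O(\kappa r+\kappa^2/\varepsilon))$. For binary labels the time is $2^{O((r+1/\varepsilon)\log(2/\varepsilon))}$ times a fixed polynomial in the input size. Under the Exponential Time Hypothesis, both terms $\kappa r$ and $\kappa^2/\varepsilon$ are necessary, up to subpolynomial factors. We also locate a sharp threshold for high accuracy. For fixed $r$ and $\kappa$, time polynomial in $1/\varepsilon$ suffices whenever the $r$th singular value of the optimal reconstruction is at least the $(r+1)$st singular value of the data. If this inequality may fail by any constant factor, the problem is NP-hard, even at rank one and with condition number arbitrarily close to 1.

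## 1 Introduction

Principal components are chosen to reconstruct data, and they can miss the directions that predict a label. Supervised matrix factorization addresses this by minimizing a classification loss plus a reconstruction error over a common set of factors [4, 5]. The resulting problem is nonconvex. Since the factors are meant to be interpreted, it matters whether an algorithm returns the factors that the model asks for or those of a poor stationary point.

Lee, Lyu, and Yao [1] proposed that this nonconvexity is benign. They rewrote SMF as the minimization of a convex function $F$ under a rank constraint. They then proved that low-rank projected gradient descent converges exponentially fast to the global minimizer, provided that $F$ has condition number $L/\mu<3$ and a stationary point of rank at most $r$ [1, Thm. 3.5]. At an unconstrained stationary point of $F$, the reconstruction equals the data and the classifier is the unrestricted optimum. The theorem therefore describes the case in which the two objectives do not compete. When they do compete, the guarantee has an additive error that does not decrease with the number of iterations [1, Thm. D.1].

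This leaves open whether SMF can be optimized globally on arbitrary data, and at what cost. We answer both questions.

**Contributions.**

- We give a $(1+\varepsilon)$-approximation scheme for the feature-based and filter-based models, with any number of classes and auxiliary features (Theorem 3.1). It assumes nothing about noise, conditioning, or spectral gaps.
- We show that its exponent $\kappa r+\kappa^2/\varepsilon$ is essentially optimal in the three parameters jointly (Theorem 4.1).
- We give an algorithm polynomial in $1/\varepsilon$ when the learned factors are at least as strong as the first discarded principal component (Theorem 3.2), and we show that this threshold is sharp (Theorem 4.2). The hard instances have $L/\mu$ arbitrarily close to 1. So, unless P = NP, no efficient algorithm achieves exponential convergence to the optimum from good conditioning alone.

### 1.1 Notations

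We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. A *contraction* is a matrix of operator norm at most 1. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. The column space of $A$ is $\operatorname{col}A$, and $P_U$ is the orthogonal projector onto a subspace $U$. Horizontal and vertical concatenations are $[A,B]$ and $[A\parallel B]$. Positive and negative parts are $x_+$ and $x_-$. Once an integer $k$ is fixed, the *head* $V_h$ of a matrix $V$ consists of its first $k$ rows, and the *tail* $V_t$ of the rest.

Running times count an SVD as an exact polynomial-time operation. Convex programs are solved to additive accuracy by the ellipsoid method [14].

### 1.2 Model setup

The data are labels $y_i\in\{0,\dots,\kappa\}$, features $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$, and auxiliary features $X'=[x_1',\dots,x_n']\in\mathbb R^{q\times n}$. One seeks a factorization $X\approx WH$ of rank $r$ and regression coefficients $\beta,\gamma$. The activation of sample $i$ is $\beta^TW^Tx_i+\gamma^Tx_i'$ in the filter-based model (SMF-W) and $\beta^Th_i+\gamma^Tx_i'$ in the feature-based model (SMF-H). The loss is
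$$\ell(y,a)=\log\sum_{c=0}^{\kappa}e^{a_c}-a_y,\qquad a_0:=0 .$$

The following substitutions let us treat the two models together.

| | $d$ | $Y$ | $z_i$ | $A\in\mathbb R^{d\times\kappa}$ | $B$ |
|---|---|---|---|---|---|
| SMF-W | $p$ | $X$ | $x_i$ | $W\beta$ | $WH$ |
| SMF-H | $n$ | $X^T$ | $e_i$ | $H^T\beta$ | $(WH)^T$ |

For $\xi,\lambda>0$ and $1\le r<d$, the training problem of [1, Sec. 2.2], with no additional constraint set, is
$$\mathrm{OPT}=\min_{\operatorname{rank}[A,B]\le r}F(A,B,\gamma),\qquad F=f(A,\gamma)+\xi\|Y-B\|_F^2,\tag{1}$$
where
$$f(A,\gamma)=\sum_{i=1}^n\ell(y_i,A^Tz_i+\gamma^Tx_i')+\lambda(\|A\|_F^2+\|\gamma\|_F^2).$$
The factors $W,H,\beta$ are recovered from an SVD of $[A,B]$. We measure the magnitude of an instance by
$$\Delta=2+n+p+q+\kappa+\|X\|_F+\|X'\|_F+\xi+\xi^{-1}+\lambda+\lambda^{-1}.$$

Let $S=YY^T$ and define
$$R_S(U)=\operatorname{tr}\big((I-P_U)S\big),\qquad R(A)=\min\{R_S(U):\dim U=r,\ \operatorname{col}A\subseteq U\},$$
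with $R(A)=\infty$ if $\operatorname{rank}A>r$. Then (1) is the minimization of $f(A,\gamma)+\xi R(A)$. Given $A$, an optimal $U$ is obtained by adding to $\operatorname{col}A$ the leading eigenvectors of the compression of $S$ to $(\operatorname{col}A)^\perp$. The optimal reconstruction is $B=P_UY$.

### 1.3 Related works

Supervised dictionary learning was introduced in [4]. The supervised PCA of [5] uses a filter-based objective and optimizes it locally on the Grassmannian. The closest guarantees for SMF are those of [1], its precursor [2], and the analysis of the local landscape and of block coordinate descent in [3]. We know of no earlier approximation scheme for logistic SMF on arbitrary data.

Enumerating a net in a leading eigenspace is an established technique for constrained PCA [7]. The most general version we know is due to Bhaskara, Mahabadi, Pittu, Vakilian, and Woodruff [6]. They truncate the data to $r+r/\varepsilon$ principal components, as in [8], guess all coefficients, and solve for the basis. This takes $(1/\delta)^{O(r^2/\varepsilon)}$ subproblems and incurs an extra additive error of order $\delta\|X\|_F^2$. Their purely relative guarantees for partition constraints have running times whose polynomial degree grows with $r/\varepsilon$. We follow the same guess-and-solve outline. For binary labels, however, we obtain a purely relative error, a fixed polynomial degree, and the exponent $r+1/\varepsilon$ in place of $r^2/\varepsilon$, up to a logarithm. Our change of coordinates is the one underlying ridge leverage scores [9]. Our relaxation of orthonormality is related to the convex description of eigenvalue sums in [10].

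NP-hardness of cone-constrained singular value problems is shown in [11]. Encoding two-prover games as quadratic programs is classical [12], and hardness of the $2\to4$ norm appears in [13]. Our reductions use the last two ideas.

## 2 Methods

### 2.1 Sketch of key idea

The loss $f$ is convex, so the difficulty lies in the sublevel sets $\{A:R(A)\le\rho\}$. We cover such a set by a small number of convex pieces, on each of which $R\le(1+O(\varepsilon))\rho$. Three observations make this possible.

First, a small rotation of a subspace can greatly increase its reconstruction error if $S$ has large eigenvalues. We remove this sensitivity with the map
$$T=(I+\varepsilon S/\rho)^{-1/2}.$$
It replaces $S$ by $TST$, whose norm is at most $\rho/\varepsilon$. An exact identity shows that errors of order $\rho$ change only by a factor $1+O(\varepsilon)$.

Second, the classifier occupies at most $s=\min(\kappa,r)$ of the $r$ dimensions. Write $TA=VG$, where $V$ has $s$ orthonormal columns. We show that the error is determined, to the required accuracy, by the first $k\approx r+s/\varepsilon$ rows of $V$ in the eigenbasis of $S$. The other $r-s$ factors need not be guessed.

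Third, once those rows are fixed, the constraint $V^TV=I$ can be relaxed to the convex constraint $\|V\|\le1$.

### 2.2 Algorithm

Throughout Sections 2–3 and Appendices A–B, coordinates are chosen so that $S$ is diagonal with nonincreasing entries.

> **Algorithm 1.** Input: an instance of (1) and $\varepsilon\in(0,1]$.
>
> 1. Set $\varepsilon_0=\varepsilon/10$, $s=\min(\kappa,r)$, $k=\min(d,r+\lceil s/\varepsilon_0\rceil)$, $\delta=(\varepsilon_0^2/(11s))^2$, and $\rho_0=\varepsilon_0\Delta^{-4}$.
> 2. Let $\mathcal N$ be a $\delta/2$-net of the $k\times s$ contractions in operator norm. Let $\mathcal G$ be the grid of $s\times\kappa$ matrices with entries in $[-\Delta^3,\Delta^3]$ and mesh $(\varepsilon/\Delta)^{c_0}$, for a large absolute constant $c_0$.
> 3. For each level $\rho=\rho_0(1+\varepsilon_0)^j$, $j\ge0$, up to the first one exceeding $\operatorname{tr}S$, put $T=(I+\varepsilon_0S/\rho)^{-1/2}$. For each $Z\in\mathcal N$ and $G\in\mathcal G$, solve
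> $$\min_{V,\gamma}\ f(T^{-1}VG,\gamma)\quad\text{s.t.}\quad\|V\|\le1,\quad\|V_h-Z\|\le\delta/2,\quad\|\gamma\|_F\le\Delta^3\tag{2}$$
> to accuracy $\varepsilon_0\Delta^{-3}$. Record $A=T^{-1}VG$ and $\gamma$.
> 4. Return the recorded pair with the least $f(A,\gamma)+\xi R(A)$, with its optimal $B$.

For $\kappa=1$ the grid $\mathcal G$ is unnecessary. We replace (2) by the convex program
$$\min_{v,b,\gamma}\ f(T^{-1}v,\gamma)\quad\text{s.t.}\quad\|v\|\le b\le\Delta^3,\quad\|v_h-bZ\|\le b\delta/2,\quad\|\gamma\|\le\Delta^3,\tag{3}$$
and record $A=T^{-1}v$.

## 3 Global optimality guarantee

**Theorem 3.1** (Approximation scheme). *For every instance of SMF-W or SMF-H and every $\varepsilon\in(0,1]$, Algorithm 1 returns a feasible point of (1) with $F\le(1+\varepsilon)\mathrm{OPT}$. With $s=\min(\kappa,r)$, its running time is*
$$\exp\Big(O\Big(\big(sr+\tfrac{s^2}{\varepsilon}\big)\log\tfrac{2s}{\varepsilon}\Big)\Big)\cdot(\Delta/\varepsilon)^{O(s\kappa)}.$$
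*For $\kappa=1$, the running time is $2^{O((r+1/\varepsilon)\log(2/\varepsilon))}\operatorname{poly}(n,p,q,\log\Delta)$.*

In particular, the time is $\exp(\tilde O(\kappa r+\kappa^2/\varepsilon))$, where $\tilde O$ hides a factor $\log(\Delta/\varepsilon)$. For a fixed number of classes, the polynomial degree depends on neither $r$ nor $\varepsilon$.

The convex pieces do not depend on the labels or on the loss. For binary labels they also approximate the entire trade-off curve studied in [5]. Given any feasible budget $\rho>0$, one of the programs (3) at that level has reconstruction error at most $(1+\varepsilon)\rho$ throughout its feasible set, and optimal loss no larger than the best achievable within budget $\rho$.

The next result removes the exponential dependence on $1/\varepsilon$ when the learned factors stand above the bulk of the spectrum.

**Theorem 3.2** (High accuracy above the bulk). *Let $r\le k<d$. Suppose some global minimizer of (1) satisfies*
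$$\sigma_r(B^\star)\ge\sigma_{k+1}(X).\tag{4}$$
*Then a feasible point with $F\le\mathrm{OPT}+\varepsilon$, for $\varepsilon\in(0,1]$, can be computed deterministically in time $(\Delta/\varepsilon)^{O(r(k+\kappa))}$.*

No margin is needed in (4), and there is no condition on $L/\mu$. With $k=r$, the hypothesis holds trivially when $\operatorname{rank}X\le r$. It can also be certified for noisy data, since every global minimizer satisfies
$$\sigma_r(B^\star)^2\ge\sigma_r(X)^2-n\log(\kappa+1)/\xi.\tag{5}$$
Indeed, $B^\star$ is a projection of $Y$, so each difference $\sigma_j(X)^2-\sigma_j(B^\star)^2$ is nonnegative. Comparing with the truncated SVD and $A=0$, $\gamma=0$ shows that the first $r$ differences sum to at most $n\log(\kappa+1)/\xi$.

## 4 Computational lower bounds

We use the Exponential Time Hypothesis (ETH) in the form that satisfiability of 3-CNF formulas of size $N$ cannot be decided in time $2^{o(N)}$ [15].

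**Theorem 4.1** (The exponent is optimal). *Fix $\alpha>1$. There are a constant $c>0$ and a polynomial-time algorithm with the following property. Given a 3-CNF formula of size $N$ and an integer $1\le\kappa\le\sqrt N$, it outputs an integer $m$ with $\kappa\le m\le N^{1+o(1)}/\kappa$ and a list of SMF-W inputs with $\kappa+1$ classes and $\Delta\le N^{O(1)}$. Satisfiability can be read off from either of the following:*

*(a) $\alpha$-approximations of their optimal values at rank $r=m$;*

*(b) $(1+\varepsilon)$-approximations of their optimal values at rank $r=\kappa$, where $\varepsilon=c\kappa/m$.*

*For $\kappa=1$, the same holds for SMF-H without auxiliary features.*

In (a) we have $\kappa r\le N^{1+o(1)}$, and in (b) we have $\kappa^2/\varepsilon\le N^{1+o(1)}$. So for every $\delta>0$, ETH excludes time $\exp((\kappa r)^{1-\delta})\Delta^{O(1)}$ for (a) and time $\exp((\kappa^2/\varepsilon)^{1-\delta})\Delta^{O(1)}$ for (b). This holds at every growth rate of $\kappa$ between $1$ and $\sqrt N$. Part (a) also shows that, for unbounded rank, approximation within any constant factor is NP-hard.

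**Theorem 4.2** (The threshold is sharp). *Fix $\delta>0$ and either model. Unless P = NP, no algorithm finds a feasible point with $F\le\mathrm{OPT}+\varepsilon$ in time polynomial in the input length, $\Delta$, and $1/\varepsilon$. This remains true on instances with $r=\kappa=1$ and $q=0$ for which*

- *every global minimizer satisfies $\sigma_r(B^\star)\ge(1-\delta)\sigma_{r+1}(X)$, and*
- *$\mu I\preceq\nabla^2F\preceq LI$ everywhere, with $L/\mu\le1+\delta$.*

Theorem 3.1 depends polynomially on $\log\Delta$ for two classes, but on $\Delta$ for more. This difference is also necessary.

**Proposition 4.3.** *If $\Delta$ may be exponential in the input length, it is NP-hard to approximate SMF-W within any constant factor, even for $r=1$ and $\kappa=2$.*

## 5 Conclusion and Limitations

SMF can be globally approximated on arbitrary data, and under ETH the exponent of its worst-case complexity is essentially $\kappa r+\kappa^2/\varepsilon$ for $\kappa\le r$. At fixed rank and number of classes, the spectral condition (4) makes high accuracy tractable, whereas good conditioning alone does not.

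The results are theoretical. The constants in the nets are large, and we report no experiments. The guarantees concern the objective value, since minimizers need not be unique. We do not treat constraints on the reconstruction, such as nonnegativity. The lower bound for growing $\kappa$ is proved for SMF-W with auxiliary features. For SMF-H we prove only the binary case.

## Appendix A. A convex cover of the near-optimal subspaces

**Lemma A.1** (Change of coordinates). *Let $K>0$, $T=(I+S/K)^{-1/2}$, and $\bar S=TST$. Then $0\preceq\bar S\preceq KI$, and every subspace $U$ satisfies*
$$\frac{R_S(U)}{1+R_S(U)/K}\le R_{\bar S}(TU)\le R_S(U).$$

*Proof.* The first claim follows from $\bar S=S(I+S/K)^{-1}$. Let $N$ be an orthonormal basis of $U^\perp$. Then $T^{-1}N$ is a basis of $(TU)^\perp$, with Gram matrix $I+N^TSN/K$. If $\nu_j\ge0$ are the eigenvalues of $N^TSN$, then
$$R_{\bar S}(TU)=\operatorname{tr}\big[(I+N^TSN/K)^{-1}N^TSN\big]=\sum_j\frac{\nu_j}{1+\nu_j/K}.$$
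Both bounds follow from $\sum_j\nu_j=R_S(U)$. ∎

**Theorem A.2** (Convex cover). *Let $1\le s\le r$, $\rho>0$, and $0<\varepsilon\le1/8$. Put*
$$k=\min(d,r+\lceil s/\varepsilon\rceil),\qquad\delta=\big(\varepsilon^2/(11s)\big)^2,\qquad T=(I+\varepsilon S/\rho)^{-1/2}.$$
*Suppose $V\in\mathbb R^{d\times s}$ has orthonormal columns and $R(T^{-1}V)\le\rho$. Then every contraction $V'\in\mathbb R^{d\times s}$ with $\|V_h'-V_h\|\le\delta$ satisfies*
$$R(T^{-1}V')\le(1+4\varepsilon)\rho .$$

*Proof.* Let $K=\rho/\varepsilon$ and $\bar S=TST$, which is diagonal with nonincreasing entries. By Lemma A.1 there is an $r$-dimensional $U\supseteq\operatorname{col}V$ with $R_{\bar S}(U)\le\rho$. Let $W=[V,V_2]$ be an orthonormal basis of $U$.

**Step 1: Constructing a subspace that contains $V'$.** Set
$$\Gamma=(I-V_h^TV_h)^{1/2},\qquad\Gamma'=(I-V_h'^TV_h')^{1/2}.$$
We have $\|\Gamma^2-\Gamma'^2\|\le2\delta$. Operator monotonicity of the square root then gives $\|\Gamma-\Gamma'\|\le\sqrt{2\delta}$.

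Since $V_t^TV_t=\Gamma^2$, there is a contraction $Q$ with $QV_t=\Gamma$. Since $V_t'^TV_t'\preceq\Gamma'^2$, there is a contraction $J\in\mathbb R^{(d-k)\times s}$ with $V_t'=J\Gamma'$. The matrix $M=\operatorname{diag}(I_k,JQ)$ is a contraction, and $MV=[V_h\parallel J\Gamma]$. Hence
$$\|V'-MV\|\le\delta+\sqrt{2\delta}\le3\sqrt\delta .$$

Let $W'=[V',MV_2]$. Its $r$ columns lie in $\mathbb R^k\oplus\operatorname{col}J$, a space of dimension at least $r$. Choose an $r$-dimensional subspace $U'$ with
$$\operatorname{col}W'\subseteq U'\subseteq\mathbb R^k\oplus\operatorname{col}J.$$

**Step 2: Splitting the spectrum.** Let $\theta=\bar S_{k+1,k+1}$, or $\theta=0$ if $k=d$. By the Eckart–Young theorem, $(k+1-r)\theta\le R_{\bar S}(U)\le\rho$, so $s\theta\le\varepsilon\rho$. Write $\bar S=S_1+S_2$ with $S_1=(\bar S-\theta I)_+$. Then $S_1$ is supported on the head and has norm at most $K$. Also $0\preceq S_2\preceq\theta I$, and $S_2$ equals $\theta I$ on the head.

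**Step 3: Comparing captured variances.** The matrix $W'$ differs from the contraction $MW$ by a matrix of rank at most $s$ and norm at most $3\sqrt\delta\le1$. So at most $s$ of its squared singular values exceed 1, each by at most $9\sqrt\delta$. It follows that
$$\operatorname{tr}(P_{U'}S_1)\ge\operatorname{tr}(W'^TS_1W')-9s\sqrt\delta\,K .$$
The heads of $W'$ and $W$ differ only in that $V_h'$ replaces $V_h$. Therefore
$$\operatorname{tr}(W'^TS_1W')\ge\operatorname{tr}(P_US_1)-2s\delta K.$$
The total loss on $S_1$ is at most $11s\sqrt\delta\,K=\varepsilon\rho$.

Since $\dim\operatorname{col}J\le s$, the subspace $U'$ meets $\mathbb R^k$ in dimension at least $r-s$. Hence
$$\operatorname{tr}(P_{U'}S_2)\ge(r-s)\theta\ge\operatorname{tr}(P_US_2)-\varepsilon\rho .$$
Adding the two estimates gives $R_{\bar S}(U')\le(1+2\varepsilon)\rho$.

**Step 4: Returning to the original coordinates.** The subspace $T^{-1}U'$ contains $\operatorname{col}(T^{-1}V')$. By Lemma A.1,
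$$R_S(T^{-1}U')\le\frac{(1+2\varepsilon)\rho}{1-\varepsilon(1+2\varepsilon)}\le(1+4\varepsilon)\rho,$$
where the last step uses $6\varepsilon+8\varepsilon^2\le1$. ∎

## Appendix B. Proof of Theorems 3.1 and 3.2

We use three elementary bounds.

- Since $F(0,0,0)\le2\Delta^3$, every minimizer has $\|A^\star\|_F,\|\gamma^\star\|_F\le\Delta^3$.
- We have $f\ge\Delta^{-3}$ everywhere. If $\|[A\parallel\gamma]\|_F\ge1/\Delta$, the penalty alone gives this. Otherwise all activations have norm at most 1, and each loss term is at least $\log(1+e^{-2})$.
- The function $f$ is $\Delta^{O(1)}$-Lipschitz on balls of radius $\Delta^{O(1)}$ about the origin.

Fix a minimizer and an $r$-dimensional $U^\star\supseteq\operatorname{col}[A^\star,B^\star]$. Optimality forces $B^\star=P_{U^\star}Y$. Write $f^\star=f(A^\star,\gamma^\star)$ and $R^\star=R_S(U^\star)$.

**Proof of Theorem 3.1.** Every recorded $A$ has rank at most $s\le r$, so the output is feasible.

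Let $\rho$ be the smallest level with $\rho\ge R^\star$. Then $\rho\le(1+\varepsilon_0)R^\star+\rho_0$, and the corresponding $T$ satisfies $\|T\|\le1$ and $\|T^{-1}\|\le2\Delta^3$. Choose $V$ with $s$ orthonormal columns such that
$$\operatorname{col}(TA^\star)\subseteq\operatorname{col}V\subseteq TU^\star.$$
Then $R(T^{-1}V)\le\rho$, and $TA^\star=VG^\star$ with $\|G^\star\|_F\le\Delta^3$.

Take $Z\in\mathcal N$ within $\delta/2$ of $V_h$, and take $G\in\mathcal G$ nearest to $G^\star$. The pair $(V,\gamma^\star)$ is feasible for (2). If $c_0$ is large enough, its value is at most $f^\star+\varepsilon_0\Delta^{-3}$. The solution $(V',\gamma')$ computed for this program therefore has loss at most $f^\star+2\varepsilon_0\mathrm{OPT}$.

Moreover, $V'$ is a contraction with $\|V_h'-V_h\|\le\delta$. Theorem A.2 gives
$$R(T^{-1}V'G)\le R(T^{-1}V')\le(1+4\varepsilon_0)\rho.$$
Since $\xi\rho_0\le\varepsilon_0\mathrm{OPT}$ and $\varepsilon_0\le1/10$, this candidate satisfies
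$$F\le f^\star+2\varepsilon_0\mathrm{OPT}+(1+4\varepsilon_0)\big((1+\varepsilon_0)\xi R^\star+\varepsilon_0\mathrm{OPT}\big)\le(1+10\varepsilon_0)\mathrm{OPT}.$$

For $\kappa=1$, choose the sign of $V$ so that $G^\star\ge0$. Then $(TA^\star,G^\star,\gamma^\star)$ is feasible for (3). Every feasible $v$ is a multiple of a contraction $V'$ with $\|V_h'-Z\|\le\delta/2$, so the same argument applies.

It remains to bound the time. To construct $\mathcal N$, take the grid of mesh $\delta/(4\sqrt{ks})$ in the Frobenius ball of radius $\sqrt s$, and normalize the points whose operator norm exceeds 1. A volume estimate gives $|\mathcal N|\le(C\sqrt s/\delta)^{ks}$ for an absolute constant $C$. There are $O(\varepsilon^{-1}\log(\Delta/\varepsilon))$ levels, and $|\mathcal G|\le(\Delta/\varepsilon)^{O(s\kappa)}$. Each feasible set has diameter $\Delta^{O(1)}$ and contains a known ball of radius $\Omega(\delta)$. For (2), it is centered at $V=(1-\delta/4)[Z\parallel0]$ and $\gamma=0$. For (3), use the same point with $b=1$. Each program thus takes time $\operatorname{poly}(n,p,q,\kappa,\log(\Delta/\varepsilon))$. Multiplying these bounds proves the claim. ∎

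**Proof of Theorem 3.2.** Take the minimizer above to be one that satisfies (4). Let $\delta=(\varepsilon/\Delta)^{c}$ for a large absolute constant $c$, and set
$$\theta=\sigma_{k+1}(X)^2,\qquad D=S-\theta I+\delta\operatorname{diag}(I_k,0).$$
The diagonal blocks of $D$ satisfy $D_h\succeq\delta I$ and $D_t\preceq0$. For $W\in\mathbb R^{d\times r}$, define
$$\Phi(W)=\operatorname{tr}S-r\theta-\operatorname{tr}(W^TDW).$$

**Step 1: Relaxing orthonormality.** Suppose $W$ is a contraction of rank $r$ with $W^TDW\succeq0$, and let $P=P_{\operatorname{col}W}$. Then $PDP\succeq0$, and $P-WW^T$ is positive semidefinite and supported on $\operatorname{col}W$. Hence $\operatorname{tr}(PD)\ge\operatorname{tr}(W^TDW)$, which gives
$$R_S(\operatorname{col}W)\le\Phi(W)+r\delta.\tag{6}$$

**Step 2: The algorithm.** Enumerate $\beta$ on the grid of mesh $\delta$ in $[-\Delta^3,\Delta^3]^{r\times\kappa}$. Enumerate $Z$ in a $\delta^4$-net of the $k\times r$ contractions, keeping those with
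$$\|Z\|\le1-\delta/4,\qquad Z^TD_hZ\succeq\delta^3I/8.\tag{7}$$
For each pair, put $W=[Z\parallel W_t]$ and solve, to accuracy $\delta$,
$$\min_{W_t,\gamma}\ f(W\beta,\gamma)+\xi\Phi(W)\quad\text{s.t.}\quad\|W\|\le1,\quad W^TDW\succeq0,\quad\|\gamma\|_F\le\Delta^3 .$$
The objective and constraints are convex because $D_t\preceq0$. By (7), the feasible set contains a ball of radius $(\delta/\Delta)^{O(1)}$ about zero, and $W$ has rank $r$. Return the best solution, with $A=W\beta$ and $B=P_{\operatorname{col}W}Y$. By (6), its value of $F$ exceeds its program value by at most $\xi r\delta$. There are $(\Delta/\varepsilon)^{O(r(k+\kappa))}$ programs.

**Step 3: One program has a nearly optimal value.** Let $W^\star$ be an orthonormal basis of $U^\star$, and write $A^\star=W^\star\beta^\star$. The eigenvalues of $W^{\star T}SW^\star$ are $\sigma_j(B^\star)^2$ for $j\le r$. So (4) implies $W^{\star T}DW^\star\succeq0$. Also $\Phi(W^\star)\le R^\star$.

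We perturb $W^\star$ to create room for rounding. Since $k\ge r$, there is a polar decomposition $D_h^{1/2}W_h^\star=Q\Gamma$ with $Q^TQ=I_r$ and $\Gamma\succeq0$. Replace the head of $W^\star$ by
$$D_h^{-1/2}Q(\Gamma^2+\delta^3I)^{1/2}.$$
This moves the matrix by at most $\delta$ and adds exactly $\delta^3I$ to $W^{\star T}DW^\star$. Dividing by $1+2\delta$ gives a matrix $\hat W$ with
$$\|\hat W\|\le1-\delta/2,\qquad\hat W^TD\hat W\succeq\delta^3I/4,\qquad\|\hat W-W^\star\|\le3\delta .$$

Now replace $\hat W_h$ by a nearest net point $Z$. The matrix $\hat W^TD\hat W$ changes by at most $3\delta^4\|D\|\le\delta^3/8$ in norm. So the result is feasible, and $Z$ satisfies (7) because $D_t\preceq0$. After rounding $\beta^\star$ as well, the program value at this point and $\gamma^\star$ is at most $\mathrm{OPT}+\Delta^{O(1)}\delta$. Taking $c$ large completes the proof. ∎

## Appendix C. Proof of Theorem 4.1 and Proposition 4.3

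### C.1 Encoding linear inequalities

Call $(A,\gamma)$ *separating* if, for every sample, the activation of its label strictly exceeds those of all other classes. The smallest such excess is the *margin*. A pair that is not separating has $f\ge\log2$. Hence
$$\mathrm{OPT}\ge\min\Big\{\log2,\ \xi\inf_{(A,\gamma)\text{ separating}}R(A)\Big\}.\tag{8}$$

Conversely, suppose a pair has norm at most $\Lambda$ and margin at least $1/\Lambda$, where $\Lambda\ge2$, and let $0<\varepsilon'<1$. Multiplying the pair by $\Lambda\log(2n\kappa/\varepsilon')$ makes its logistic loss at most $\varepsilon'/2$ and leaves $R(A)$ unchanged. Therefore, for an absolute constant $c'$,
$$\mathrm{OPT}\le\xi R(A)+\varepsilon'\qquad\text{whenever }\lambda\le\big(\varepsilon'/(n\kappa\Lambda)\big)^{c'}.\tag{9}$$

We will also use the following formula. If $S=P_E$ with $\dim E=m$, and $\operatorname{rank}A\le r\le m$, then
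$$R(A)=m-r+\operatorname{tr}(P_{\operatorname{col}A}P_{E^\perp}).\tag{10}$$
Indeed, $R_S(U)=m-r+\operatorname{tr}(P_UP_{E^\perp})$. This is minimized by completing $\operatorname{col}A$ with vectors of $E\cap(\operatorname{col}A)^\perp$, a space of dimension at least $m-\operatorname{rank}A$.

**Lemma C.1.** *Consider a system of strict homogeneous linear inequalities in the entries of $A\in\mathbb R^{p\times\kappa}$ and some additional real unknowns. Given $m\le p$ and $\omega\in(0,1)$, one can construct in polynomial time an SMF-W data set with the following properties.*

*(i) $A$ extends to a separating pair if and only if it extends to a solution of the system.*

*(ii) $S-\operatorname{diag}(I_m,0)$ is positive semidefinite with trace at most $\omega$.*

*The norm and inverse margin of the pair in (i) can be bounded by a polynomial in the dimensions, the coefficient magnitudes, $1/\omega$, and the norm and inverse slack of the solution.*

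*Proof.* Store the additional unknowns as entries of $\gamma$. Let $\theta_c$ be column $c$ of $[A\parallel\gamma]$, and let $\theta_0=0$. A sample with stacked feature vector $\phi$ has activations $\langle\theta_c,\phi\rangle$.

First consider an inequality $\langle\theta_c-\theta_{c'},\phi\rangle>0$ with $c\ne c'$. Introduce a new auxiliary coordinate with unit vector $u$. Add the sample $\phi+u$ with label $c$ and the sample $u$ with label $c'$. If both are separated, adding the two comparisons between $c$ and $c'$ gives the inequality. Conversely, suppose it holds with slack $h$. In the new coordinate, give class $c$ the coefficient $0$, class $c'$ the coefficient $h/2$, and all other classes sufficiently negative coefficients. Then subtract a common constant so that class 0 has coefficient 0. Both samples have margin $h/2$.

Summation by parts puts an arbitrary inequality in the form $\sum_{c=1}^\kappa\langle\theta_c-\theta_{c-1},\phi_c\rangle>0$. With another new coordinate $u'$, replace it by
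$$\langle\theta_c-\theta_{c-1},\phi_c+u'\rangle>0\quad(1\le c\le\kappa),\qquad\langle\theta_0-\theta_\kappa,u'\rangle>0 .$$
These inequalities are of the first type and sum to the original one. Conversely, the $\kappa$ new coefficients can be chosen to divide its slack equally among them.

Scale all these samples so that their contribution to $S$ has trace at most $\omega$. Finally, add $m$ samples with main features $e_1,\dots,e_m$ and label 1, each with its own new auxiliary coordinate. These can be separated whatever $A$ is. All the choices above obey the stated polynomial bounds. ∎

### C.2 A gap problem on a subspace

A Label Cover instance is a bipartite graph with a map $\pi_e:\Sigma\to\Sigma'$ on each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. We use the following theorem of Moshkovitz and Raz [16].

> For every constant $s_0>0$, a 3-CNF formula of size $N$ reduces in polynomial time to a Label Cover instance of size $N^{1+o(1)}$ with alphabets of constant size. If the formula is satisfiable, all edges can be satisfied. Otherwise no labeling satisfies more than a fraction $s_0$ of them.

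**Lemma C.2.** *For every integer $a\ge1$ there is an integer $C\ge1$ such that a formula of size $N$ can be mapped in polynomial time to a rational subspace $\mathcal V\subseteq\mathbb R^D$ with the following properties. The coordinates form $b$ blocks of equal length at most $C$, where $b$ is a perfect square and $12a^2N\le b\le N^{1+o(1)}$. Put $t(w)=\mathbf 1^Tw/\sqrt b$.*

*(i) If the formula is satisfiable, some $w\in\mathcal V$ has exactly one nonzero entry in each block, equal to $b^{-1/2}$. In particular $\|w\|=t(w)=1$.*

*(ii) Otherwise, every $w\in\mathcal V$ satisfies $\|w\|\le t(w)_+/a+C\|w_-\|$.*

*Proof.* Let $\varsigma=1/(18a^2)$ and apply the cited theorem with $s_0=\varsigma^2/2$. By taking disjoint copies and adding a few isolated edges, we may assume that the number $b$ of edges is as stated and that the soundness is at most $\varsigma^2$.

Give each edge a block $w_e\in\mathbb R^\Sigma$. Define $\mathcal V$ by three linear conditions: $w_e$ depends only on the left endpoint of $e$; its push-forward under $\pi_e$ is a vector $p_v$ depending only on the right endpoint $v$; and all blocks have the same sum $\tau$. Thus $t(w)=\sqrt b\,\tau$. A satisfying labeling gives (i).

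For (ii), call $e$ *good* if $\|(w_e)_-\|_1<\varsigma\tau/2$. Note that $\|w_e\|_1=\tau+2\|(w_e)_-\|_1$. If $e$ is not good, then $\|w_e\|_1\le4\|(w_e)_-\|_1/\varsigma$, so
$$\|w_e\|^2\le16|\Sigma|\varsigma^{-2}\|(w_e)_-\|^2.$$
If $e$ is good, then $\tau>0$ and $\|w_e\|_1\le2\tau$. Call a good edge *heavy* if $w_e$ has an entry at least $\varsigma\tau$. Heavy edges have $\|w_e\|^2\le4\tau^2$, and the other good edges have $\|w_e\|^2\le2\varsigma\tau^2$.

Label each left vertex by a largest entry of its block. Label each right vertex $v$ randomly in proportion to $(p_v)_+$, or arbitrarily if this vector is zero. On a heavy edge, the matching entry of $p_v$ is at least $\varsigma\tau/2$, and $\|p_v\|_1\le2\tau$. So the edge is satisfied with probability at least $\varsigma/4$. By soundness there are at most $4\varsigma b$ heavy edges. Summing over all edges,
$$\|w\|^2\le18\varsigma\,t(w)_+^2+16|\Sigma|\varsigma^{-2}\|w_-\|^2 ,$$
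which proves (ii). ∎

### C.3 The reductions

**Proof of Theorem 4.1.** We construct inputs with $\xi=1/(2m)$ and constants $0<c_1<c_2\le1$ with $c_2/c_1>\alpha$, such that for all $\kappa\le r\le m$,
$$\begin{aligned}\text{satisfiable}&\ \Longrightarrow\ \mathrm{OPT}\le\xi(m-r+c_1\kappa)\ \text{ for some input in the list},\\ \text{unsatisfiable}&\ \Longrightarrow\ \mathrm{OPT}\ge\xi(m-r+c_2\kappa)\ \text{ for all inputs in the list}.\end{aligned}\tag{11}$$
The ratio of the two bounds exceeds $\alpha$ at $r=m$, and it is at least $1+(c_2-c_1)\kappa/m$ at $r=\kappa$. So (11) proves the theorem with $c=(c_2-c_1)/2$. Apply Lemma C.2 with a large constant $a$.

**SMF-H with $\kappa=1$.** Put $\eta=1/(aC)$, $n=D+1$, and
$$E=\{(w,-\eta t(w)):w\in\mathcal V\}\subseteq\mathbb R^n .$$
Let $X=P_E$ and $m=\dim E$, and give every sample label 1. We may assume $m\ge1$, since otherwise the formula is unsatisfiable. The separating vectors are those with all entries positive.

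In the satisfiable case, take $A=(w,0)+\eta\mathbf 1/\sqrt n$. It has margin at least $\eta/\sqrt n$, norm between 1 and 2, and distance at most $2\eta$ from $E$. By (9) and (10), the first line of (11) holds with $c_1=5\eta^2$ and $\lambda=N^{-O(1)}$.

In the unsatisfiable case, let $A$ be positive. Let $(w,-\eta t(w))$ be its projection onto $E$, and let $\delta$ be its distance from $E$. Positivity gives $\|w_-\|\le\delta$ and $\eta t(w)_+\le\delta$. Lemma C.2 then gives $\|w\|\le2C\delta$. Since $\eta|t(w)|\le\|w\|$,
$$\|A\|\le\delta+2\|w\|\le5C\delta .$$
By (8) and (10), the second line of (11) holds with $c_2=1/(25C^2)$. The ratio $c_2/c_1=a^2/125$ exceeds $\alpha$ for large $a$.

**SMF-W with general $\kappa$.** Divide the $b$ blocks into $\kappa$ groups whose sizes differ by at most one. Place each group in one column of an $m\times\kappa$ matrix, padded with zeros, where $m=(D/b)\lceil b/\kappa\rceil$. Then $\kappa\le m\le N^{1+o(1)}/\kappa$. Multiply the entries by a sign pattern. This defines a linear isometry $\mathcal J:\mathbb R^D\to\mathbb R^{m\times\kappa}$. We make one input for each pattern in a 4-wise independent family of polynomial size [17].

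Let $p=m+\kappa$, and let the head consist of the first $m$ rows. Let $\zeta$ and $\omega$ be sufficiently small inverse polynomials in $N$. Apply Lemma C.1 to the following system in $A$, $w\in\mathcal V$, and $h\in\mathbb R$:
$$h>0,\qquad t(w)<2h,\qquad w_j>-\zeta h\ \text{ for all }j,$$
$$\big\|A_h-\lceil\sqrt\kappa\rceil\mathcal Jw\big\|_\infty<\zeta h,\qquad\|A_t-(h/a)I_\kappa\|_\infty<\zeta h .$$
The condition $w\in\mathcal V$ is imposed by writing $w=P_{\mathcal V}w'$ with $w'$ free. With $E=\mathbb R^m\oplus0$, formula (10) holds up to a nonnegative error of at most $\omega$.

Suppose the formula is satisfiable. Take $w$ from Lemma C.2(i), and put $G=\kappa(\mathcal Jw)^T\mathcal Jw$. The diagonal entries of $G$ are within $\kappa/b$ of 1. Over the sign patterns, each off-diagonal entry has second moment at most $\lceil b/\kappa\rceil\kappa^2/b^2\le2\kappa/b$. So some pattern has
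$$\|G-I\|_F^2\le3\kappa^3/b.$$
For this pattern, at most $12\kappa^3/b\le\kappa/a^2$ eigenvalues of $G$ are below $1/2$. The choice $h=1$, $A_h=\lceil\sqrt\kappa\rceil\mathcal Jw$, $A_t=I/a$ solves the system with slack at least $\zeta$. Since $A_h^TA_h\succeq G$,
$$\operatorname{tr}(P_{\operatorname{col}A}P_{E^\perp})=\operatorname{tr}(I+a^2A_h^TA_h)^{-1}\le3\kappa/a^2 .$$
By (9), the first line of (11) holds with $c_1=4/a^2$ and $\lambda=N^{-O(1)}$.

Suppose the formula is unsatisfiable, and scale any solution of the system so that $h=1$. Lemma C.2 gives $\|w\|\le2/a+C\zeta\sqrt D\le3/a$. Hence $\|A\|_F\le8\sqrt\kappa/a$. Also $\sigma_\kappa(A_t)\ge1/(2a)$, so $A$ has rank $\kappa$, and
$$\operatorname{tr}(P_{\operatorname{col}A}P_{E^\perp})=\operatorname{tr}\big[(A^TA)^{-1}A_t^TA_t\big]\ge\frac{\operatorname{tr}(A^TA)^{-1}}{4a^2}\ge\frac{\kappa^2}{4a^2\|A\|_F^2}\ge\frac{\kappa}{256}.$$
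By (8), the second line of (11) holds with $c_2=1/256$. Again $c_2/c_1>\alpha$ for large $a$. In both constructions $\Delta\le N^{O(1)}$. ∎

**Proof of Proposition 4.3.** It is NP-hard to decide whether a nonempty bounded rational polytope $\mathcal P$, given by inequalities, contains a point with $x_2\le x_1^2$ [18, 19]. Let $\Omega$ be an upper bound of polynomial bit length for $x_2$ and $x_1^2$ on $\mathcal P$. Consider the polytope of pairs $(A,x)$ with $A\in\mathbb R^{2\times2}$ and
$$x\in\mathcal P,\qquad A_{11}=1,\qquad A_{12}=A_{21}=x_1,\qquad x_2\le A_{22}\le\Omega .$$
In a yes instance, it contains a point with $\operatorname{rank}A=1$. In a no instance, $\det A\ge x_2-x_1^2\ge2^{-\mathrm{poly}}$ throughout, since this concave lower bound is minimized at a vertex of $\mathcal P$.

Write each equality as two inequalities, relax every inequality by $\zeta=2^{-\mathrm{poly}}$, and make them strict. By Hoffman's bound [20], every solution is within $2^{\mathrm{poly}}\zeta$ of the original polytope. For small enough $\zeta$, we therefore still have $\det A>0$ in a no instance. Homogenize with a positive variable and apply Lemma C.1.

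In a no instance, no matrix of rank at most one separates, so $\mathrm{OPT}\ge\log2$. In a yes instance, (9) gives $\mathrm{OPT}\le\xi\operatorname{tr}S+\varepsilon'$. This is below any prescribed positive constant for suitable $\xi$ and $\lambda$ of polynomial bit length. ∎

## Appendix D. Proof of Theorem 4.2

Under strong regularization the logistic loss is nearly quadratic. We choose the data so that the reconstruction error cancels the quadratic contribution. The remaining quartic term encodes the clique number of a graph.

**Step 1: A hard quartic.** Take a graph with $m\ge4$ vertices, edge set $\mathcal E\neq\emptyset$, and clique number $\omega$. Let $\chi$ range over a 4-wise independent family in $\{\pm1\}^m$ of polynomial size, so that $\mathbb E\langle\chi,x\rangle^4=3\|x\|^4-2\sum_lx_l^4$. For each edge $ij$,
$$\tfrac12(x_i+x_j)^4+\tfrac12(x_i-x_j)^4+\sum_{l\ne i,j}x_l^4+\tfrac12\mathbb E\langle\chi,x\rangle^4=\tfrac32\|x\|^4+6x_i^2x_j^2 .$$
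The sum of the left sides over all edges is $\|Cx\|_4^4$ for a matrix $C$ of polynomial size. The Motzkin–Straus theorem [21] states that the maximum of $2\sum_{ij\in\mathcal E}x_i^2x_j^2$ on the unit sphere is $1-1/\omega$. Hence
$$\max_{\|x\|=1}\|Cx\|_4^4=\tfrac32|\mathcal E|+3(1-1/\omega),$$
which is NP-hard to estimate to inverse-polynomial accuracy.

Scale $C$ by an inverse polynomial to make it a contraction, and append $j$ copies of $j^{-1/2}(I-C^TC)^{1/2}$. The resulting matrix $C'$ has orthonormal columns. The new rows add at most $1/j$ to the maximum, which is negligible for a large polynomial $j$. Let
$$V_0=2^{-1/2}[C'\parallel-C'\parallel0]\in\mathbb R^{n\times m},$$
where the zero block has $63n/64$ rows. Every $v\in\operatorname{col}V_0$ has $\sum v_i=\sum v_i^3=0$. The number
$$K_*=n\max\{\|v\|_4^4:v\in\operatorname{col}V_0,\ \|v\|=1\}$$
is at least 64 by Cauchy–Schwarz, and it is NP-hard to estimate to accuracy $n^{-O(1)}$.

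Let $V=[\mathbf 1/\sqrt n,V_0]$ and $Q(u)=(\mathbf 1^Tu)^4\|u\|_4^4$. Let $Q_*$ be the maximum of $Q$ over unit vectors of $\operatorname{col}V$. Writing $u=\pm\sqrt{1-t}\,\mathbf 1/\sqrt n+\sqrt t\,v$ gives $Q_*=n\,\Psi(K_*)$, where
$$\Psi(K)=\max_{0\le t\le1}(1-t)^2\big[(1-t)(1+5t)+Kt^2\big].$$
The function $\Psi$ is convex, with $\Psi(0)\le2$ and $\Psi(64)\ge4$. So its slope on $[64,\infty)$ is at least $1/32$. Hence $Q_*$ is also NP-hard to estimate to accuracy $n^{-O(1)}$.

**Step 2: Expanding the loss.** Let $\nu$ be a large polynomial in $n$, and put $\Lambda=\nu+1/8$. For a unit vector $u\in\mathbb R^n$, define
$$g(u)=\min_{b\in\mathbb R}\Big\{\sum_i\ell(1,bu_i)+\nu b^2\Big\}.$$
We have $\ell(1,t)=\log2-t/2+\log\cosh(t/2)$. Since $\log\cosh\ge0$, the minimizer satisfies $|b|\le\bar b:=\sqrt n/\nu$. Put $b_0=\mathbf 1^Tu/(4\Lambda)$, which also lies in this range. Using $\log\cosh(t/2)=t^2/8-t^4/192+O(t^6)$, the expression in braces equals
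$$n\log2-\frac{(\mathbf 1^Tu)^2}{16\Lambda}+\Lambda(b-b_0)^2-\frac{b^4\|u\|_4^4}{192}+O(\bar b^6)$$
for $|b|\le\bar b$. Now $|b^4-b_0^4|\le4\bar b^3|b-b_0|$, and $\Lambda x^2-4\bar b^3|x|\ge-4\bar b^6/\Lambda$ for all $x$. So $b=b_0$ is optimal up to an error $O(\bar b^6)$, and uniformly in $u$,
$$g(u)=n\log2-\frac{(\mathbf 1^Tu)^2}{16\Lambda}-\frac{Q(u)}{192(4\Lambda)^4}+O(n^3/\nu^6).\tag{12}$$

**Step 3: Cancelling the quadratic term.** Give every sample label 1, and set
$$\lambda=\nu,\qquad\xi=\nu^5,\qquad\eta=\frac{n}{16\Lambda\xi},\qquad X=\operatorname{diag}(\sqrt{1-\eta},1,\dots,1)\,V^T .$$

In SMF-H, the best objective for the line spanned by a unit vector $u\in\mathbb R^n$ is
$$g(u)+\xi(\operatorname{tr}S-1)+\frac{(\mathbf 1^Tu)^2}{16\Lambda}+\xi\operatorname{dist}(u,\operatorname{col}V)^2 .\tag{13}$$
The third term cancels the quadratic term of (12). The function $Q$ is $O(n^2)$-Lipschitz on the unit ball, and $u$ is within $\sqrt2\operatorname{dist}(u,\operatorname{col}V)$ of a unit vector of $\operatorname{col}V$. So the gain in the quartic term from leaving $\operatorname{col}V$, less the last term of (13), is at most $O(n^4/(\nu^8\xi))$.

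In SMF-W, a unit vector $w\in\mathbb R^{m+1}$ corresponds to $u=Vw\in\operatorname{col}V$. Its reconstruction error is $\operatorname{tr}S-1+\eta(\mathbf 1^Tu)^2/n$. For $A=bw$, the vector of activations is within $|b|\eta$ of $bu$, and the optimal $b$ again satisfies $|b|\le\bar b$. Since $\ell(1,\cdot)$ is 1-Lipschitz, (13) holds up to an error $n\eta/\nu=O(n^2/\nu^7)$.

In both models we conclude that
$$\mathrm{OPT}=n\log2+\xi(\operatorname{tr}S-1)-\frac{Q_*}{192(4\Lambda)^4}+O(n^4/\nu^6).$$
For a large enough polynomial $\nu$, estimating $\mathrm{OPT}$ within $\nu^{-6}$ therefore estimates $Q_*$ to the accuracy shown to be NP-hard in Step 1.

**Step 4: The two promises.** We have $\sigma_1(X)=\sigma_2(X)=1$. So (5) gives $\sigma_1(B^\star)/\sigma_2(X)\ge1-O(n/\nu^5)$.

Finally, rescale the instance. In SMF-H, replace $(X,\lambda,\xi)$ by $(\nu^2X,\nu,\nu)$. In SMF-W, replace it by $(\nu X,\nu^3,\nu^3)$, which corresponds to replacing $A$ by $A/\nu$. Neither change affects $\mathrm{OPT}$ or the ratio of singular values. Since $0\le\ell''\le1/4$, the Hessian of $F$ now has its spectrum in $[2\nu,\,2\nu+1/4]$ for SMF-H and in $[2\nu^3,\,2\nu^3+\nu^2/4]$ for SMF-W. In both cases $L/\mu\le1+1/(8\nu)$.

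All magnitudes are polynomial in $n$, and $\mathrm{OPT}$ is $\Delta^{O(1)}$-Lipschitz in $X$. Rounding $X$ to $O(\log n)$ bits therefore preserves the gap. It also preserves both promises, by (5) and the Hessian bounds. ∎
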